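\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
{\large\textbf{Basins of attraction of higher-order Newton methods:\\
failure at every order, and optimal growth}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{4mm}

\noindent\textbf{Abstract:}
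Ahmadi, Chaudhry, and Zhang observed in examples that the basin of attraction of their $d$th-order Newton method grows with $d$. We prove that the opposite can happen, even for an analytic function that is arbitrarily close to a quadratic. For every small $\varepsilon>0$, we construct one analytic $f:\R\to\R$ with $|f''-1|\leq\varepsilon$ on which Newton's method converges globally, whereas for every $d\geq3$ the $d$th-order method fails from all of $[-1,1]$ except a set of measure at most $\varepsilon$. We then determine how fast a basin can grow. Let $f:\R^n\to\R$ be $\mu$-strongly convex, with a Hessian that is holomorphic and bounded by $\kappa\mu$ for $\|\Im z\|<\rho$. After adding one parameter-free ball constraint to its subproblem, the method converges from every feasible point within distance $(\frac{2}{\pi}-o(1))\rho\log d$ of the optimal solution, for fixed $\kappa$, in every dimension and under SOS-convex constraints. For $\kappa>2$, this radius is asymptotically optimal up to the factor $\frac{\kappa-1}{\kappa-2}$ among all $d$th-order methods that have no memory and are exact on quadratics. For $R\geq2\rho$ and $\kappa\geq(R/\rho+4)^2$, the least order at which such a method can guarantee convergence from distance $R$ is $\Theta(e^{\pi R/(2\rho)}\log\kappa)$.

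\vspace{3mm}
\hrule

\section{Introduction}

Newton's method minimizes a smooth function $f:\R^n\to\R$ by repeatedly minimizing its second-order Taylor expansion. It has no parameters and converges quickly near the optimal solution $x^\ast$. Further away it may fail, even if $f$ is strongly convex. The set of starting points from which a method converges to $x^\ast$ is called its \emph{basin of attraction}.

Ahmadi, Chaudhry, and Zhang \cite{acz} gave an analogue of Newton's method of any order $d\geq3$. It adds to the $d$th-order Taylor expansion the least multiple of an even power of the norm that makes it SOS-convex, and minimizes the sum. For strongly convex $f$, it needs no step size, Lipschitz constant or acceptance test. Each iteration consists of two semidefinite programs (SDPs), whose size is polynomial in $n$ for fixed $d$.

The method converges locally with order $d$. However, $\lceil\log_2d\rceil$ consecutive Newton steps achieve this as well. A benefit that cannot be had by repeating Newton steps is a larger basin of attraction, and the experiments in \cite{acz} show basins that grow with $d$. Ter Voert and de Klerk \cite{tvdk} studied the size of the basin by performance estimation, for $d=3$ and two classes of univariate functions. They also considered a sufficient condition for the unmodified method to converge globally. This leads to two questions. Does a higher order enlarge the basin? If the method is designed well, how large a basin can order $d$ guarantee?

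For functions that are only smooth, the derivatives at one point carry no information about distant points. The natural setting for both questions is therefore that of analytic functions, which are determined by their derivatives at a single point. In this paper, we show that the answer to the first question is no, even in this setting. We answer the second for strongly convex functions whose Hessian is bounded on a complex tube around $\R^n$, and for methods that, like Newton's, have no memory and minimize a quadratic in one step. Throughout, derivatives and solutions of subproblems are exact.

\subsection{Previous research}

Local convergence with order $d$ was proved in \cite{acz}. It was extended to SOS-convex polynomial constraints in \cite{tvdk}, together with a result on active-set identification. The constants in these results involve the optimal value of the regularization SDP, so they do not show how the basin depends on $d$ or $n$. The radii computed in \cite{tvdk} concern $(n,d)=(1,3)$.

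Higher-order methods can be made globally convergent by using more information. One option is a known Lipschitz constant, as in Nesterov \cite{nesterov} and in the modified algorithms of \cite{acz,tvdk}. Another is to evaluate trial points and adapt a parameter, as in Zhu and Cartis \cite{zhucartis} and Cai, Zhu, Cartis, and Zardini \cite{cai}. These devices already give global convergence for $d=2$, so the results do not measure the effect of the order on the basin. Cartis and Zhu \cite{cartiszhu} recently gave explicit thresholds, in terms of norms of Taylor coefficients, for an SDP relaxation to be exact under strong regularization or on a small ball.

For nonlinear equations, Traub and Wo\'zniakowski \cite{tw} studied iterations that move to a suitable zero of the Taylor expansion. They showed that, as the order grows, the radius of convergence reaches at least half the radius of analyticity, and tends to infinity for entire functions. Proposition~\ref{prop:unmodified} below is an analogue of this. Our main results concern starting points far outside the region where the Taylor series at $x^\ast$ converges. Wasilkowski \cite{wasilkowski} and McMullen \cite{mcmullen} proved that broad classes of stationary root-finding iterations cannot converge globally.

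We use several known ideas. The radius of our ball constraint is based on a truncated version of Smale's invariant $\gamma$ \cite{smale}. Our one-step estimate is a perturbed form of the Fej\'er inequality for proximal steps \cite{rockafellar}; for minimization over balls, see \cite{carmon,broximal}. Trefethen \cite{trefethen} showed that analytic continuation over a distance $x$ along a strip of half-width one reduces the number of correct digits by a factor of order $e^{\pi x/2}$. The same conformal geometry produces our constant $\frac2\pi$. Our counterexample is related in spirit to Ostrowski's overconvergent power series (see, e.g., \cite{remmert}) and to the approximation of piecewise analytic functions by Saff and Totik \cite{safftotik}.

\subsection{Outline and contributions}

Section~2 defines the function class $\F(\kappa,\rho)$, the method of \cite{acz} (Algorithm~\ref{alg:acz}), and the radius of convergence of a method.

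In Section~3, we construct a single univariate analytic function, with second derivative arbitrarily close to $1$, on which Newton's method converges globally and every order $d\geq3$ fails from most of $[-1,1]$ (Theorem~\ref{thm:failure}). Thus, raising the order can destroy global convergence, and raising it further need not restore it.

In Section~4, we add a ball constraint to the subproblem (Algorithm~\ref{alg:ball}). Its radius is computed from the derivatives at the current iterate. Since the constraint is SOS-convex, the subproblem belongs to the framework of \cite{tvdk}. For $f\in\F(\kappa,\rho)$, we give an explicit order, independent of $n$, that ensures convergence from every feasible point within a prescribed distance of $x^\ast$. We also bound the number of iterations (Theorem~\ref{thm:convergence}).

In Section~5, we prove a converse for all methods that have no memory and are exact on quadratics. The outcome is Theorem~\ref{thm:main}. For fixed $\kappa>2$ and $d\to\infty$, it gives the following radii of convergence on $\F(\kappa,\rho)$.
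\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Algorithm~\ref{alg:acz} & $\Theta(\rho)$\\
Algorithm~\ref{alg:ball} & at least $(\frac2\pi-o(1))\rho\log d$\\
any such method & at most $\frac{\kappa-1}{\kappa-2}(\frac2\pi+o(1))\rho\log d$\\
\hline
\end{tabular}
\end{center}
To our knowledge, these are the first bounds that determine how the guaranteed basin of these methods depends on the order.

Section~6 extends the convergence result, without a rate in $d$, to every strongly convex real-analytic function. It also shows that the length $\rho\log d$ limits deterministic methods with memory, in sufficiently high dimension.

\section{Prerequisites}

\subsection{Taylor expansion of an analytic function}

We write $B[x,r]$ for a closed Euclidean ball, with $B[x,\infty]:=\R^n$, and $T_{x,d}$ for the $d$th-order Taylor expansion of $f$ at $x$. For a fixed $x$, let
\[
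H_k(u):=\tfrac{1}{k!}\nabla^{k+2}f(x)[u,\dots,u,\cdot,\cdot],
\qquad\text{so that}\qquad
\nabla^2T_{x,d}(x+u)=\sum_{k=0}^{d-2}H_k(u).
\]
The operator norm of a matrix or tensor is $\|\cdot\|$, and the Euclidean norm of its entries is $\|\cdot\|_F$. A real symmetric tensor $M$ of order $j$ satisfies $\|M\|=\max_{\|u\|=1}|M[u,\dots,u]|$. Summing over its first $j-1$ indices shows that $\|M\|_F^2\leq n^{j-1}\|M\|^2$.

\begin{definition}\label{def:class}
Let $\kappa\geq1$ and $\rho>0$. A function $f:\R^n\to\R$ belongs to $\F(\kappa,\rho)$ if, for some $\mu>0$,
\begin{enumerate}[(i)]
\item $\nabla^2f(x)\succeq\mu I$ for all $x\in\R^n$,
\item $f$ extends holomorphically to the tube $\{z\in\mathbb{C}^n:\|\Im z\|<\rho\}$, and $\|\nabla^2f(z)\|\leq\kappa\mu$ on this tube.
\end{enumerate}
\end{definition}

For such an $f$, Cauchy's estimate along a line gives
\begin{equation}\label{eq:cauchy}
\|H_k(u)\|\leq\kappa\mu\left(\|u\|/\rho\right)^k\qquad\text{for all }k\geq0\text{ and }u\in\R^n.
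\end{equation}
In particular, $\nabla^df$ is Lipschitz continuous for every $d\geq2$. Hence the regularity assumptions of \cite{acz,tvdk} hold at every order.

\begin{example}
Consider regularized logistic regression,
\[
f(x)=\frac{\mu}{2}\|x\|^2+\frac1N\sum_{i=1}^N\log\left(1+e^{\langle a_i,x\rangle}\right),\qquad\|a_i\|\leq1.
\]
The second derivative of $\log(1+e^z)$ is $1/(4\cosh^2(z/2))$, which has modulus at most $\frac12$ for $|\Im z|\leq\frac\pi2$. Hence $f\in\F(1+\frac1{2\mu},\frac\pi2)$, whatever the values of $n$ and $N$.
\end{example}

\subsection{The method of Ahmadi, Chaudhry, and Zhang}

A polynomial is \emph{SOS} if it is a sum of squares of polynomials. A polynomial $p$ is \emph{SOS-convex} if $\langle\nabla^2p(u)v,v\rangle$ is SOS in $(u,v)$. For $n=1$, this is equivalent to convexity.

We minimize a strongly convex $f$ over a set $C\subseteq\R^n$ given by finitely many SOS-convex polynomial inequalities that satisfy Slater's condition. The unconstrained case $C=\R^n$ is included. The optimal solution is $x^\ast$. Let $d\geq3$, let $d'$ be the even number in $\{d+1,d+2\}$, and put
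\[
D:=d'-2\in\{d-1,d\}.
\]
Define
\begin{align*}
t(x)&:=\min\left\{t\geq0:\ y\mapsto T_{x,d}(y)+t\|y-x\|^{d'}\text{ is SOS-convex}\right\},\\
\psi_{x,d}(y)&:=T_{x,d}(y)+t(x)\|y-x\|^{d'}.
\end{align*}

\begin{algo}[$d$th-order Newton method \cite{acz,tvdk}]\label{alg:acz}
Given $x$, compute $t(x)$. The next iterate $x^+$ is the minimizer of $\psi_{x,d}$ over $C$.
\end{algo}

\begin{theorem}[see Sections~3 and~5 in \cite{tvdk}, and \cite{acz} for $C=\R^n$]\label{thm:known}
Let $f$ be strongly convex and $d$ times continuously differentiable. Then $t(x)$ exists, and $\psi_{x,d}$ has a unique minimizer over $C$. Both are obtained from SDPs of polynomial size when $d$ and the degrees of the constraints are fixed. If $\nabla^df$ is Lipschitz continuous, then $\|x^+-x^\ast\|=O(\|x-x^\ast\|^d)$ as $x\to x^\ast$.
\end{theorem}

\subsection{Radius of convergence}

\begin{definition}\label{def:radius}
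Let $C=\R^n$. A \emph{Newton-type method of order $d$} is a rule that computes $x^+$ from $x,f(x),\nabla f(x),\dots,\nabla^df(x)$ and gives $x^+=x^\ast$ whenever $f$ is a strongly convex quadratic. Its \emph{radius of convergence on $\F(\kappa,\rho)$} is the supremum of all $R$ such that the iterates converge to $x^\ast$ for every $n$, every $f\in\F(\kappa,\rho)$, and every starting point in $B[x^\ast,R]$.
\end{definition}

The rule may be discontinuous, may be arbitrarily expensive, and may depend on $\kappa$ and $\rho$. Algorithm~\ref{alg:acz} is a Newton-type method.

\section{An analytic function on which every order $d\geq3$ fails}

In this section, $n=1$ and $C=\R$.

\begin{theorem}\label{thm:failure}
For every $\varepsilon\in(0,\frac14)$, there exist $\rho>0$ and an even function $f:\R\to\R$ with the following properties.
\begin{enumerate}[(i)]
\item $f$ extends holomorphically to the strip $|\Im z|<\rho$, on which $|f''(z)-1|\leq\varepsilon$. In particular, $x^\ast=0$.
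\item Newton's method satisfies $|x^+|\leq3\varepsilon|x|$ for every $x\in\R$.
\item For every $d\geq3$, there is a finite union of closed intervals $X_d\subseteq[-1,1]\setminus\{0\}$, of total length at least $2-\varepsilon$, that Algorithm~\ref{alg:acz} maps into itself.
\end{enumerate}
\end{theorem}

The idea is as follows. On each of many short intervals, we let $f$ imitate a convex quartic whose minimizer lies in the reflected interval. A smooth $f$ could coincide with these quartics. An analytic $f$ can only approximate them, and a sufficiently high order detects the error. We therefore correct $f$ infinitely many times, visiting the intervals in cyclic order. Each correction hides the error on one interval from a long range of orders. The ranges overlap so much that every order is misled on all but two of the intervals.

\subsection{Construction}

Fix $\varepsilon$. We first choose a large integer $m$, and then a large number $A$. In this section, the constants in $O(\cdot)$ depend only on $\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to zero as $A\to\infty$ for fixed $m$, uniformly in all indices, orders and points.

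Divide $[\varepsilon/4,1]$ into $m$ intervals $J_i=[c_i-w,c_i+w]$, so that $2mw=1-\varepsilon/4$. By taking $A$ large, any $o(1)$ term can be made smaller than $w^2$. Put $\delta:=w^2$ and
\[
J_i^r:=[c_i-w+r\delta,\ c_i+w-r\delta],\qquad r\in\{1,2,3,4\}.
\]
With $\beta:=(3-\sqrt3)/4$, define
\[
L_i(z):=1+\beta\,\frac{z-c_i}{c_i},\qquad Q_i(z):=L_i(z)^2+w^2.
\]
Then $Q_i(z)=O(1+|z|^2)$, and $Q_i(z)=1+O(w)$ for $|z-c_i|\leq3w$. The choice of $\beta$ gives
\begin{equation}\label{eq:L}
\int_{-c_i}^{c_i}L_i^2=c_i\left(2-4\beta+\tfrac83\beta^2\right)=c_i,
\qquad L_i(-c_i)=1-2\beta>\tfrac13.
\end{equation}

For $k\geq0$, let
\[
\lambda_k:=A^{k+1},\qquad E_k:=e^{-\delta^2\lambda_k/5},\qquad
\rho:=A^{-m},\qquad\Sigma:=\{z:|\Im z|\leq\rho\}.
\]
Since $E_{k+1}=E_k^A$, we have $\sum_{j\geq k}E_j\leq2E_k=o(1)$. For an interval $J\subseteq[0,1]$, define the entire function
\[
\chi_{J,k}(z):=\sqrt{\lambda_k/\pi}\int_Je^{-\lambda_k(z-s)^2}\,ds.
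\]
It maps $\R$ into $[0,1]$, and $1-\chi_{J,k}$ is the same integral taken over $\R\setminus J$. Taking absolute values under the integral gives
\begin{equation}\label{eq:chi0}
|\chi_{J,k}(z)|,\ |1-\chi_{J,k}(z)|\leq e^{\lambda_k(\Im z)^2}.
\end{equation}
By the Gaussian tail bound, either estimate gains a factor $e^{-\lambda_ka^2}$ if $\Re z$ is at distance $a$ from the domain of integration. Hence, for large $A$, all $k\geq0$, and all $z\in\Sigma$,
\begin{align}
(1+|z|^2)\,|\chi_{J,k}(z)|&\leq E_k^4&&\text{if }\dist(\Re z,J)\geq\delta,\label{eq:chi1}\\
|1-\chi_{J,k}(z)|&\leq E_k^4&&\text{if }\dist(\Re z,\R\setminus J)\geq\delta.\label{eq:chi2}
\end{align}

We obtain $f''$ as a limit of even entire functions $h_k$ that are real on $\R$. The first one is
\[
h_0(z):=1+\sum_{i=1}^m\Big(\chi_{J_i,0}(z)\,(Q_i(z)-1)+\chi_{J_i,0}(-z)\,(Q_i(-z)-1)\Big).
\]
Let $z\in\Sigma$. At most two of the intervals $\pm J_i$ are within distance $\delta$ of $\Re z$. Their terms are $O(w)$, by \eqref{eq:chi0} and $\rho^2\lambda_0\leq1$. Every other term is $O(E_0^4)$, by \eqref{eq:chi1}. Using also \eqref{eq:chi2}, we obtain for $z\in\Sigma$
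\begin{equation}\label{eq:h0}
\begin{aligned}
h_0(z)&=1+O(w),\\
|h_0(z)-Q_i(z)|&\leq E_0^3&&\text{if }\Re z\in J_i^1,\\
|h_0(z)-1|&\leq E_0^3&&\text{if }|\Re z|\leq\varepsilon/4-\delta.
\end{aligned}
\end{equation}

Stage $k\geq1$ acts on the interval with index $i=i(k)\in\{1,\dots,m\}$, where $i\equiv k\pmod m$. Put $k':=\max\{k-m,0\}$ and
\begin{align*}
q_k&:=\begin{cases}Q_i&\text{if }k\leq m,\\
\chi_{J_i,k'}\,h_{k'}+(1-\chi_{J_i,k'})\,Q_i&\text{if }k>m,\end{cases}\\
u_k&:=\chi_{J_i^2,k}\,(q_k-h_{k-1}),\\
h_k(z)&:=h_{k-1}(z)+u_k(z)+u_k(-z).
\end{align*}
The function $q_k$ is what the algorithm will mistake for $f''$.

\begin{lemma}\label{lem:corrections}
For large $A$, every $k\geq1$, and every $z\in\Sigma$,
\begin{enumerate}[(a)]
\item $|u_k(z)|\leq E_k^3$ if $\Re z\notin J_{i(k)}^1$,
\item $|u_k(z)|\leq E_{k'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$ and write $i=i(k)$. By (b) at the earlier stages, every $j<k$ satisfies
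\begin{equation}\label{eq:hj}
|h_j-h_0|\leq2mE_0+2\sum_{l\geq1}E_l=o(1)\qquad\text{on }\Sigma.
\end{equation}
In particular, $|h_j|\leq2$. Therefore $q_k-h_{k-1}=O((1+|z|^2)e^{\rho^2\lambda_k})$ on $\Sigma$. If $\Re z\notin J_i^1$, then \eqref{eq:chi1} gives $u_k(z)=O(e^{\rho^2\lambda_k}E_k^4)$. This proves (a), and hence (b) for these $z$.

Now let $\Re z\in J_i^1$. Then $|q_k(z)-h_{k'}(z)|\leq E_{k'}^3$. This follows from \eqref{eq:h0} if $k\leq m$, and from \eqref{eq:chi2} if $k>m$. Every $j$ with $k'<j<k$ has $i(j)\neq i$, so (a) applies to both $u_j(z)$ and $u_j(-z)$. Hence
\begin{equation}\label{eq:qh}
|q_k(z)-h_{k-1}(z)|\leq E_{k'}^3+2\sum_{j>k'}E_j^3\leq E_{k'}^2.
\end{equation}
Finally, $\rho^2\lambda_k\leq A^{-m}\lambda_{k'}\leq\delta^2\lambda_{k'}/5$. By \eqref{eq:chi0}, $|\chi_{J_i^2,k}(z)|\leq E_{k'}^{-1}$, and (b) follows. None of the requirements on $A$ depends on $k$.
\end{proof}

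By (b), the functions $h_k$ converge uniformly on $\Sigma$. Their limit $h$ is even, real on $\R$, and holomorphic in the interior of $\Sigma$. We define $f$ by
\[
f''=h,\qquad f(0)=f'(0)=0.
\]
By \eqref{eq:h0} and \eqref{eq:hj}, the function $h$ and all the $h_k$ equal $1+O(w)$ on $\Sigma$.

\begin{lemma}\label{lem:properties}
For large $A$, every $k\geq1$, and $i=i(k)$,
\begin{enumerate}[(a)]
\item $h(z)-q_k(z)=O(E_k)$ for $z\in\Sigma$ with $\Re z\in J_i^3$,
\item $q_k(x)\geq w^2$ and $q_k(x)=O(1+x^2)$ on $\R$, and $\int_{-1}^1|q_k-Q_i|=O(w^2)$,
\item $f'(x)=x+O(w^2)$ for $x\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
h_k(z)-q_k(z)=(1-\chi_{J_i^2,k}(z))\,(h_{k-1}(z)-q_k(z))+u_k(-z).
\]
By \eqref{eq:chi2}, \eqref{eq:qh}, and Lemma~\ref{lem:corrections}(a), this is $O(E_k^3)$. To bound $h-h_k$, apply Lemma~\ref{lem:corrections}(a) to the stages $k<j<k+m$, and Lemma~\ref{lem:corrections}(b) to the stages $j\geq k+m$. The total is $O(\sum_{j\geq k}E_j)=O(E_k)$.

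(b) This is clear for $k\leq m$. For $k>m$ and real $x$, the number $q_k(x)$ is a convex combination of $h_{k'}(x)=1+O(w)$ and $Q_i(x)\geq w^2$. This gives the first two claims. The difference $q_k-Q_i=\chi_{J_i,k'}(h_{k'}-Q_i)$ is $O(w)$ within distance $\delta$ of $J_i$, which is a set of length at most $4w$. Elsewhere it is $o(1)$.

(c) Let $g$ equal $1$ on $[0,\varepsilon/4)$ and $Q_l$ in the interior of each $J_l$. By \eqref{eq:h0} and \eqref{eq:hj}, $h-g=o(1)$ on $[0,1]$ outside a set of length $(2m+1)\delta=O(w)$. On that set, $h-g=O(w)$. Hence $\int_0^1|h-g|=O(w^2)$. The linear part of $Q_l-1$ integrates to zero over $J_l$, so $\int_{J_l}(g-1)=O(w^3)$. The interval $[0,x]$ contains $O(1/w)$ complete intervals $J_l$ and part of at most one more, which contributes $O(w^2)$. Thus $\int_0^x(g-1)=O(w^2)$.
\end{proof}

\subsection{The regularized Taylor expansions}

\begin{lemma}\label{lem:models}
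For large $A$ and every $d\geq3$, at least $m-2$ indices $i$ satisfy
\begin{equation}\label{eq:misled}
\int_{-1}^1|\psi_{x,d}''-Q_i|=O(w^2)\qquad\text{for all }x\in J_i^4.
\end{equation}
\end{lemma}

\begin{proof}
Let $Pg$ denote the Taylor polynomial of degree $d-2$ of a function $g$ at $x$, and put $p(s):=(Ph)(x+s)$. Since $n=1$,
\[
\psi_{x,d}''(x+s)=p(s)+\tau s^D,
\]
where $\tau$ is the least nonnegative number that makes the right-hand side nonnegative on $\R$. For $x\in J_{i(k)}^4$, Lemma~\ref{lem:properties}(a) holds on the disc $|z-x|\leq\rho$, because $\rho\leq\delta$.

\medskip\noindent\emph{The case $d=3$.} Here $p(s)=h(x)+h'(x)s$ and $\tau=h'(x)^2/(4h(x))$. Take any $i$ and use stage $k=i$, for which $q_k=Q_i$. Since $E_k/\rho=o(1)$, Cauchy's estimate gives $h(x)=Q_i(x)+o(1)$ and $h'(x)=Q_i'(x)+o(1)$. Therefore
\[
\tau=(L_i')^2\,\frac{L_i(x)^2}{L_i(x)^2+w^2}+o(1)=\tfrac12Q_i''+O(w^2).
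\]
Thus all three coefficients of $\psi_{x,3}''(x+s)-Q_i(x+s)$ are $O(w^2)$, which proves \eqref{eq:misled}.

\medskip\noindent\emph{A growth bound.} Put $S:=1/w$ and $Y:=(2S+1)^2$. We claim that, on the disc $|z|\leq2S+1$,
\begin{equation}\label{eq:growth}
|h_k|\leq e^{2Y\lambda_k}\quad(k\geq0),\qquad|q_k|\leq2e^{3Y\lambda_{k'}}\quad(k\geq1).
\end{equation}
For large $A$, the function $h_0$ and all the $Q_i$ are bounded there by $e^{2Y\lambda_0}$, by \eqref{eq:chi0}. Assume the bounds on $h_0,\dots,h_{k-1}$. Then \eqref{eq:chi0} gives the bound on $q_k$, and then $|h_k|\leq7e^{Y\lambda_k+3Y\lambda_{k-1}}\leq e^{2Y\lambda_k}$.

\medskip\noindent\emph{The case $d\geq4$.} Let $j\geq0$ satisfy $A^j\leq d<A^{j+1}$. The stages $k=j+1,\dots,j+m-2$ act on $m-2$ different intervals, and each of them satisfies
\begin{equation}\label{eq:range}
A^{k-m+2}\leq d\leq A^k.
\end{equation}
Fix such a $k$, let $i=i(k)$ and $x\in J_i^4$, and let $|z-x|\leq S$. Lemma~\ref{lem:properties}(a), Cauchy's estimate, and the upper bound in \eqref{eq:range} give
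\[
P(h-q_k)(z)=O\left(E_k(S/\rho)^d\right)
=O\left(\exp\left(A^k\left(\log(SA^m)-\delta^2A/5\right)\right)\right)=o(1).
\]
If $k\leq m$, then $q_k$ is quadratic and $Pq_k=q_k$. If $k>m$, then the lower bound in \eqref{eq:range} gives $\lambda_{k'}\leq d/A$ and $d\geq A$. By \eqref{eq:growth} and Cauchy's estimate on the disc of radius $2S$ about $x$,
\[
|(Pq_k-q_k)(z)|\leq2e^{3Yd/A}\sum_{l\geq d-1}2^{-l}=8\left(e^{3Y/A}/2\right)^d=o(1).
\]
Consequently, for large $A$ independent of $d$,
\begin{equation}\label{eq:pq}
|p(s)-q_k(x+s)|\leq w^2\qquad\text{for }s\in[-S,S].
\end{equation}

It remains to bound $\tau$. By \eqref{eq:pq} and Lemma~\ref{lem:properties}(b), $0\leq p\leq M$ on $[-S,S]$, with $M=O(S^2)$. A polynomial of degree at most $D$ that is bounded by $M$ on $[-S,S]$ is bounded by $M(2|s|/S)^D$ for real $|s|\geq S$, by the extremal property of the Chebyshev polynomials. Hence $\tau\leq M(2/S)^D$. Since $D\geq4$ and $S\geq4$, we obtain
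\[
\tau s^D\leq M(4/S)^4=O(w^2)\qquad\text{for }|s|\leq2.
\]
Together with \eqref{eq:pq} and Lemma~\ref{lem:properties}(b), this proves \eqref{eq:misled}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Since $h=1+O(w)$ on $\Sigma$, claim (i) holds for large $m$. For $x\neq0$, both $f'(x)/x$ and $f''(x)$ lie in $[1-\varepsilon,1+\varepsilon]$. Hence $|x-f'(x)/f''(x)|\leq\frac{2\varepsilon}{1-\varepsilon}|x|$, which proves (ii).

Fix $d\geq3$, an index $i$ satisfying \eqref{eq:misled}, and $x\in J_i^4$. By Lemma~\ref{lem:properties}(c), every $z\in[-1,1]$ satisfies
\[
\psi_{x,d}'(z)=f'(x)+\int_x^z\psi_{x,d}''=x+\int_x^zL_i^2+O(w^2).
\]
We have $\int_x^{c_i}L_i^2=c_i-x+O(w^2)$. Therefore, by \eqref{eq:L},
\[
\psi_{x,d}'(z)=c_i+\int_{c_i}^zL_i^2+O(w^2)=\int_{-c_i}^zL_i^2+O(w^2).
\]
For small $w$, we have $L_i\geq\frac13$ within distance $w/2$ of $-c_i$. The last integral is then at least $w/18$ at $z=-c_i+w/2$, and at most $-w/18$ at $z=-c_i-w/2$. For large $m$, the derivative $\psi_{x,d}'$ thus changes sign between these two points. Since $4\delta\leq w/2$, it follows that $x^+\in-J_i^4$.

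Because $f$ is even, the algorithm also maps $-J_i^4$ into $J_i^4$. Let $X_d$ be the union of the intervals $\pm J_i^4$ over the indices provided by Lemma~\ref{lem:models}. Its length is at least
\[
2(m-2)(2w-8\delta)=2-\varepsilon/2-O(w)\geq2-\varepsilon.
\]
All requirements on $m$ depend only on $\varepsilon$, and all requirements on $A$ depend only on $\varepsilon$ and $m$. Hence the same $f$ serves for every $d$.
\end{proof}

\section{Proof of convergence with a ball constraint}

We return to arbitrary $n$ and $C$. Let $\ell(x)$ be the least eigenvalue of $\nabla^2f(x)$, and define
\[
\gamma(x):=\max_{1\leq k\leq d-2}\left(\frac{\|\nabla^{k+2}f(x)\|_F}{k!\,\ell(x)}\right)^{1/k},
\qquad\Delta(x):=\frac{1}{10\gamma(x)}\in(0,\infty].
\]

\begin{algo}[$d$th-order Newton method with a ball constraint]\label{alg:ball}
Given $x\in C$, compute $t(x)$ and $\Delta(x)$. The next iterate $x^+$ is the minimizer of $\psi_{x,d}$ over $C\cap B[x,\Delta(x)]$.
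\end{algo}

The new constraint is a convex quadratic inequality, and it preserves Slater's condition because $x\in C$. By Theorem~\ref{thm:known}, the algorithm is well defined and still solves two SDPs per iteration. It uses only the derivatives at $x$, and it is invariant under scaling of $f$ and of the variables. On a quadratic, $\Delta(x)=\infty$, so it is a Newton-type method.

By the definition of $\gamma$,
\begin{equation}\label{eq:gamma}
\|H_k(u)\|\leq\ell(x)\,(\gamma(x)\|u\|)^k\qquad\text{for }1\leq k\leq d-2.
\end{equation}
For $f\in\F(\kappa,\rho)$, inequality \eqref{eq:cauchy} gives $\|\nabla^{k+2}f(x)\|_F\leq n^{(k+1)/2}k!\,\kappa\mu\rho^{-k}$. Hence
\begin{equation}\label{eq:gammabound}
\mu\leq\ell(x)\leq\kappa\mu,\qquad\gamma(x)\leq\kappa n/\rho.
\end{equation}

We first bound the regularization parameter.

\begin{lemma}\label{lem:t}
$d'\,t(x)\leq\ell(x)\,(2\gamma(x))^D$.
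\end{lemma}

\begin{proof}
Write $\ell=\ell(x)$ and $\theta=2\gamma(x)$. If $\theta=0$, then $T_{x,d}$ is a convex quadratic and $t(x)=0$. Otherwise, put $z:=\theta^2\|u\|^2$ and $U_i:=(\theta u)^{\otimes i}\otimes v$, so that $\|U_i\|^2=z^i\|v\|^2$.

Let $1\leq k\leq d-2$, $i=\lfloor k/2\rfloor$, and $j=\lceil k/2\rceil$. Note that $j\leq D/2$. Arranging the entries of $\nabla^{k+2}f(x)/(k!\,\theta^k)$ in a matrix $M$ gives $\langle H_k(u)v,v\rangle=\langle MU_i,U_j\rangle$, with $\|M\|\leq\|M\|_F\leq2^{-k}\ell$. Thus
\[
\langle H_k(u)v,v\rangle+2^{-k-1}\ell\,(z^i+z^j)\|v\|^2
\]
is a positive semidefinite quadratic form in $(U_i,U_j)$, and is therefore SOS.

The Hessian of $\|u\|^{d'}$ is $d'\|u\|^DI+d'D\|u\|^{D-2}uu^\top$. For $t=\ell\theta^D/d'$, the Hessian form of $T_{x,d}(x+u)+t\|u\|^{d'}$ is consequently an SOS polynomial plus $\ell\|v\|^2p(z)$, where
\[
p(z):=1+z^{D/2}-\sum_{k=1}^{d-2}2^{-k-1}\left(z^{\lfloor k/2\rfloor}+z^{\lceil k/2\rceil}\right).
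\]
For $z\geq0$, each power in the sum is at most $1+z^{D/2}$, so $p(z)\geq0$. A univariate polynomial that is nonnegative on $[0,\infty)$ can be written as $\sigma_0(z)+z\sigma_1(z)$ with $\sigma_0,\sigma_1$ SOS. Hence $\|v\|^2p(z)$ is SOS in $(u,v)$, and this $t$ is feasible.
\end{proof}

The next lemma is the main estimate. It shows that the Taylor expansion is accurate inside the ball up to a distance of about $\frac2\pi\rho\log d$. The Taylor series itself need only converge up to the distance $\rho$.

\begin{lemma}\label{lem:accuracy}
Let $f\in\F(\kappa,\rho)$, and let $x,y\in\R^n$ satisfy $s:=\|y-x\|\leq\Delta(x)$. Then
\[
\left\|\nabla^2f(y)-\nabla^2T_{x,d}(y)\right\|
\leq3\kappa\mu\exp\left(-\frac{d-1}{2}\,e^{-\pi s/(2\rho)}\right).
\]
\end{lemma}

\begin{proof}
By scaling, let $\rho=\mu=1$. If $s\leq\frac12$, then \eqref{eq:cauchy} bounds the left-hand side by $\kappa\sum_{k\geq d-1}2^{-k}\leq2\kappa e^{-(d-1)/2}$, which suffices.

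Let $s>\frac12$ and write $y=x+su$. For a real unit vector $v$, define
\[
F(\zeta):=v^\top\left(\nabla^2f(x+\zeta u)-\nabla^2T_{x,d}(x+\zeta u)\right)v.
\]
It suffices to bound $|F(s)|$. The function $F$ is holomorphic on the rectangle
\[
\Omega:=\{\zeta:|\Re\zeta|<s+1,\ |\Im\zeta|<1\},
\]
and it has a zero of order at least $d-1$ at the origin. On $\Omega$, we have $|\zeta|\leq s+2\leq5s$, so $\gamma(x)|\zeta|\leq\frac12$. By \eqref{eq:gamma},
\[
|F(\zeta)|\leq\kappa+\kappa+\ell(x)\sum_{k\geq1}2^{-k}\leq3\kappa\qquad\text{on }\Omega.
\]

The function $b(\zeta):=\tanh(\pi\zeta/4)$ is holomorphic on a neighborhood of $\overline\Omega$. Its only zero in $\overline\Omega$ is a simple zero at the origin, and
\[
-\log|b(\zeta)|=\artanh\frac{\cos(\pi\Im\zeta/2)}{\cosh(\pi\Re\zeta/2)}.
\]
Put $c_0:=\cosh(\pi s/2)$ and $c_1:=\cosh(\pi(s+1)/2)$. Then $c_1\geq c_0\cosh(\pi/2)\geq2c_0\geq2$. We claim that
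\[
-\log|b(\zeta)|\leq2c_1^{-2}\Re\cosh(\pi\zeta/2)\qquad\text{on }\partial\Omega.
\]
Indeed, $\Re\cosh(\pi\zeta/2)=\cosh(\pi\Re\zeta/2)\cos(\pi\Im\zeta/2)$. Both sides of the claim therefore vanish on the horizontal edges. On the vertical edges, it follows from $\artanh a\leq2a$ for $a\in[0,\frac12]$.

The function
\[
F(\zeta)\,b(\zeta)^{-(d-1)}\exp\left(-2(d-1)c_1^{-2}\cosh(\pi\zeta/2)\right)
\]
is thus holomorphic on $\Omega$, and the upper limit of its modulus at every boundary point is at most $3\kappa$. Apply the maximum principle at $\zeta=s$, and use $-\log b(s)\geq1/c_0$. This gives
\[
|F(s)|\leq3\kappa\exp\left(-(d-1)\left(\frac1{c_0}-\frac{2c_0}{c_1^2}\right)\right)
\leq3\kappa\exp\left(-\frac{d-1}{2c_0}\right).
\]
The lemma follows because $c_0\leq e^{\pi s/2}$.
\end{proof}

If the Taylor expansion is accurate, then neither the regularization term nor the ball constraint can move the iterate away from $x^\ast$. This is why the radius of convergence will not depend on $n$.

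\begin{lemma}\label{lem:step}
Let $f$ be $\mu$-strongly convex, $x\in C$, and $r:=\|x-x^\ast\|$. Let $\Delta\in(0,\infty]$, $\eta\in(0,\frac13]$, and $S>r/(1-\eta)$. Assume that
\[
\left\|\nabla^2f(y)-\nabla^2T_{x,d}(y)\right\|\leq\eta\mu
\qquad\text{whenever }\|y-x\|\leq\min\{\Delta,S\}.
\]
Let $x^+$ minimize $\psi_{x,d}$ over $C\cap B[x,\Delta]$, and put $s:=\|x^+-x\|$ and $r^+:=\|x^+-x^\ast\|$. Then $s\leq r/(1-\eta)$, and
\begin{enumerate}[(a)]
\item $r^+\leq r/2$ or $(r^+)^2\leq r^2-s^2$,
\item if $s<\Delta$, then $r^+\leq\left(\eta+d'\,t(x)s^D/\mu\right)s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ minimize $\psi_{x,d}$ over $C\cap B[x,\min\{\Delta,S\}]$, and put $u:=y-x$ and $e:=y-x^\ast$. The center of the ball lies in $C$, so the normal cone of the intersection is the sum of the two normal cones. Hence there exists $\sigma\geq d'\,t(x)\|u\|^D$ such that
\[
\langle\nabla T_{x,d}(y)+\sigma u,\ e\rangle\leq0,
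\]
and we may take $\sigma=d'\,t(x)\|u\|^D$ if the ball constraint is inactive.

Optimality of $x^\ast$ and strong convexity give $\langle\nabla f(y),e\rangle\geq\mu\|e\|^2$. Integrating the assumption along $[x,y]$ gives $\|\nabla f(y)-\nabla T_{x,d}(y)\|\leq\eta\mu\|u\|$. Therefore
\begin{equation}\label{eq:fejer}
\mu\|e\|^2+\sigma\langle u,e\rangle\leq\eta\mu\|u\|\|e\|.
\end{equation}
If $\langle u,e\rangle\leq0$, then $r^2=\|e-u\|^2\geq\|e\|^2+\|u\|^2$. Otherwise, \eqref{eq:fejer} gives $\|e\|\leq\eta\|u\|$. Since $\|u\|\leq r+\|e\|$, this implies $\|u\|\leq r/(1-\eta)$ and $\|e\|\leq r/2$.

In both cases, $\|u\|\leq r/(1-\eta)<S$. Thus $y$ is a local minimizer of $\psi_{x,d}$ over $C\cap B[x,\Delta]$, and $y=x^+$ by convexity. This proves the bound on $s$ and (a). Claim (b) follows from \eqref{eq:fejer} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:convergence}
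Let $f\in\F(\kappa,\rho)$ and $R>0$. Assume that
\begin{equation}\label{eq:order}
d\geq1+10\,e^{\pi R/(2\rho)}\log\left(3\kappa\left(R/\rho+4\right)\right).
\end{equation}
Then, for every $x_0\in C\cap B[x^\ast,R]$, the iterates $x_k$ of Algorithm~\ref{alg:ball} have the following properties.
\begin{itemize}
\item The distance $\|x_k-x^\ast\|$ never increases, and it is at least halved in all but at most $(10\kappa nR/\rho)^2$ iterations.
\item Once $\|x_k-x^\ast\|\leq\rho/(20\kappa n)$, the steps coincide with those of Algorithm~\ref{alg:acz}. In particular, $x_k\to x^\ast$ with order $d$.
\end{itemize}
\end{theorem}

\begin{proof}
By scaling, let $\rho=\mu=1$. Put $\eta:=1/(R+4)\leq\frac14$ and $S:=R+1$, and note that $S>R/(1-\eta)$. Since $2e^{\pi/2}<10$, assumption \eqref{eq:order} gives
\[
3\kappa\exp\left(-\tfrac{d-1}{2}\,e^{-\pi S/2}\right)\leq\eta.
\]
By Lemma~\ref{lem:accuracy}, we may apply Lemma~\ref{lem:step} with $\Delta=\Delta(x)$ at every $x\in C\cap B[x^\ast,R]$. Part (a) shows that $r^+\leq r$, so all iterates stay in this set.

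Suppose that $s<\Delta(x)$. By Lemma~\ref{lem:t} and \eqref{eq:order},
\[
d'\,t(x)s^D\leq\kappa\,5^{-D}\leq\kappa e^{-(d-1)}\leq\eta/3.
\]
Lemma~\ref{lem:step}(b) then gives $r^+\leq\frac{4\eta}{3(1-\eta)}r\leq r/2$.

An iteration with $r^+>r/2$ must therefore have $s=\Delta(x)$, which is at least $1/(10\kappa n)$ by \eqref{eq:gammabound}. By Lemma~\ref{lem:step}(a), it decreases $r^2$ by at least $(10\kappa n)^{-2}$. This proves the first claim.

If $r\leq1/(20\kappa n)$, then $s\leq\frac43r<\Delta(x)$. The ball constraint is inactive, so $x^+$ minimizes $\psi_{x,d}$ over $C$. The order of convergence follows from Theorem~\ref{thm:known}.
\end{proof}

Without the ball constraint, the same argument works up to the distance $\rho$.

\begin{proposition}\label{prop:unmodified}
Let $R<\rho$. There exists $d_0$, depending only on $\kappa$ and $R/\rho$, such that Algorithm~\ref{alg:acz} converges to $x^\ast$ for every $d\geq d_0$, every $f\in\F(\kappa,\rho)$, and every $x_0\in C\cap B[x^\ast,R]$.
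\end{proposition}

\begin{proof}
Choose $\eta\in(0,\frac13]$ and $S$ with $R/(1-\eta)<S<\rho$. Let $d$ be so large that $\kappa\sum_{k\geq d-1}(S/\rho)^k\leq\eta$. By \eqref{eq:cauchy}, Lemma~\ref{lem:step} applies with $\Delta=\infty$, so the distances to $x^\ast$ are nonincreasing.

Suppose that their limit is positive. Then the second alternative in Lemma~\ref{lem:step}(a) holds from some iteration on, so the step lengths tend to zero. The numbers $t(x_k)$ are bounded, by Lemma~\ref{lem:t} and \eqref{eq:gammabound}. Lemma~\ref{lem:step}(b) now shows that the distances tend to zero, which is a contradiction.
\end{proof}

\section{Optimal radius of convergence}

If the derivatives of orders $3,\dots,d$ vanish at the iterate, then every Newton-type method must take a Newton step. We use this to force a cycle.

\begin{lemma}\label{lem:cycle}
Let $0<a<R$, and assume that
\begin{equation}\label{eq:cycle}
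(\kappa-1)\,a\,\tanh^{2d}\left(\frac{\pi(R-a)}{4}\right)\geq R.
\end{equation}
Then there exists a univariate $f\in\F(\kappa,1)$ with $x^\ast=0$ on which every Newton-type method of order $d$ maps $R$ to $-R$ and $-R$ to $R$.
\end{lemma}

\begin{proof}
Define
\[
G(z):=\left(\tanh\frac{\pi(z-R)}{4}\,\tanh\frac{\pi(z+R)}{4}\right)^{D}.
\]
This function is even, nonnegative on $\R$, and holomorphic with $|G|<1$ for $|\Im z|<1$. It vanishes to order $D\geq d-1$ at $\pm R$. Since $D\leq d$, it is at least $\tanh^{2d}(\pi(R-a)/4)$ on $[0,a]$. By \eqref{eq:cycle}, the number $K:=R/\int_0^RG$ is at most $\kappa-1$.

Let $f''=1+KG$ and $f(0)=f'(0)=0$. Then $f\in\F(\kappa,1)$ with $\mu=1$, and
\[
f'(R)=2R,\qquad f''(R)=1,\qquad f'''(R)=\dots=f^{(d)}(R)=0.
\]
Up to order $d$, these are the derivatives at $R$ of a quadratic whose minimizer is $-R$. Hence $R$ is mapped to $-R$. The same argument applies at $-R$, because $f$ is even.
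\end{proof}

\begin{theorem}\label{thm:main}
Consider unconstrained minimization on the class $\F(\kappa,\rho)$.
\begin{enumerate}[(i)]
\item Fix $\kappa>1$. The radius of convergence of Algorithm~\ref{alg:acz} is at most $K_\kappa\rho$ for every $d\geq3$, where $K_\kappa$ depends only on $\kappa$. It is at least $(1-o(1))\rho$ as $d\to\infty$.
\item Fix $\kappa\geq1$ and let $d\to\infty$. The radius of convergence of Algorithm~\ref{alg:ball} is at least
\[
\left(\frac2\pi-o(1)\right)\rho\log d.
\]
If $\kappa>2$, then that of every Newton-type method of order $d$ is at most
\[
\frac{\kappa-1}{\kappa-2}\left(\frac2\pi+o(1)\right)\rho\log d.
\]
\item Let $R\geq2\rho$ and $\kappa\geq(R/\rho+4)^2$. If
\[
d\geq21\,e^{\pi R/(2\rho)}\log\kappa,
\]
then Algorithm~\ref{alg:ball} converges from all of $B[x^\ast,R]$ for every $f\in\F(\kappa,\rho)$. If
\[
d\leq\tfrac1{42}\,e^{\pi R/(2\rho)}\log\kappa,
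\]
then no Newton-type method of order $d$ does so, even for $n=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, let $\rho=1$.

(i) The lower bound is Proposition~\ref{prop:unmodified}. For the upper bound, apply Theorem~\ref{thm:failure} with an $\varepsilon$ satisfying $\frac{1+\varepsilon}{1-\varepsilon}\leq\kappa$. It gives a function $f\in\F(\kappa,\rho_0)$ for some $\rho_0>0$. The function $x\mapsto f(\rho_0x)$ belongs to $\F(\kappa,1)$. On this function, every order $d\geq3$ fails from some point of $[-1/\rho_0,1/\rho_0]$.

(ii) If $R=c\log d$ with $0<c<\frac2\pi$, then \eqref{eq:order} holds for large $d$. This proves the lower bound. For the upper bound, fix $\theta\in(\frac1{\kappa-1},1)$ and $c>\frac{2}{\pi(1-\theta)}$, and take $R=c\log d$ and $a=\theta R$. Then $d\,e^{-\pi(R-a)/2}\to0$, so the power of $\tanh$ in \eqref{eq:cycle} tends to $1$. Since $(\kappa-1)\theta>1$, Lemma~\ref{lem:cycle} applies for large $d$. Now let $\theta\downarrow\frac1{\kappa-1}$ and $c\downarrow\frac2\pi\cdot\frac{\kappa-1}{\kappa-2}$.

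(iii) We have $3(R+4)\leq3\sqrt\kappa\leq\kappa$. The logarithm in \eqref{eq:order} is thus at most $2\log\kappa$, and the first claim follows from Theorem~\ref{thm:convergence}. For the second claim, take $a=1$ and put $q:=e^{-\pi(R-1)/2}\leq e^{-\pi/2}$. Then
\[
-2d\log\tanh\frac{\pi(R-1)}{4}=4d\artanh q\leq\frac{4dq}{1-q^2}
\leq21\,d\,e^{-\pi R/2}\leq\tfrac12\log\kappa.
\]
The left-hand side of \eqref{eq:cycle} is therefore at least $(\kappa-1)/\sqrt\kappa\geq\sqrt\kappa-1\geq R$, and Lemma~\ref{lem:cycle} applies.
\end{proof}

\section{Generalized settings}

\subsection{Arbitrary real-analytic objective functions}

A uniform tube is needed only to make the required order explicit.

\begin{corollary}
Let $f:\R^n\to\R$ be strongly convex and real-analytic. For every $R>0$, there exists $d_0$ such that Algorithm~\ref{alg:ball} converges to $x^\ast$ from all of $C\cap B[x^\ast,R]$ for every $d\geq d_0$.
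\end{corollary}

\begin{proof}
The proof of the first claim of Theorem~\ref{thm:convergence} uses Definition~\ref{def:class}(ii) only at points $x+\zeta u$, where $x\in B[x^\ast,R]$, the vector $u$ is a real unit vector, $|\Re\zeta|\leq R+2\rho$, and $|\Im\zeta|<\rho$. The function $f$ extends holomorphically, with bounded Hessian, to a complex neighborhood of $B[x^\ast,2R+2]$. For sufficiently small $\rho\leq1$, this neighborhood contains all such points. The proof therefore applies with this $\rho$ and some finite $\kappa$.
\end{proof}

By Theorem~\ref{thm:failure}, the corresponding statement for Algorithm~\ref{alg:acz} is false.

\subsection{Methods with memory}

Methods outside Definition~\ref{def:radius}, such as the gradient method with a suitable step size, converge globally on $\F(\kappa,\rho)$. For them, the relevant quantity is the number of oracle calls. We show that the length $\rho\log d$ appears here as well. The proof adapts the standard chain construction and resisting oracle (see, e.g., \cite{arjevani,nesterov}) to analytic functions.

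\begin{theorem}\label{thm:memory}
Let $N\geq1$, $n\geq3N+1$, $\kappa\geq129N^2$, and $R\geq17N^{3/2}\rho\log(4d)$. Consider any deterministic algorithm that evaluates $f,\nabla f,\dots,\nabla^df$ at $N$ adaptively chosen points of $\R^n$ and then returns a point $\hat x$. There exists $f\in\F(\kappa,\rho)$ whose unconstrained minimizer satisfies $\|x^\ast\|\leq R$ and $\|\hat x-x^\ast\|\geq R/3$.
\end{theorem}

\begin{proof}
Let $\rho=1$ and $a:=R/(4\sqrt2N^{3/2})$, so that $a\geq3\log(4d)$. Define $\phi$ by
\[
\phi''(s)=32N^2\tanh^D(\pi s/8),\qquad\phi(0)=\phi'(0)=0.
\]
All derivatives of $\phi$ up to order $d$ vanish at $0$. For $s\geq a/2$, we have $\tanh(\pi s/8)\geq1-2e^{-\pi a/8}\geq1-\frac1{2d}$, and hence $\phi''(s)\geq16N^2$. Thus $\phi'(a)\geq8aN^2$.

Put $\xi_{2N}:=2aN$, and define $\xi_{2N-1},\dots,\xi_1$ successively by
\[
\phi'(\xi_i-\xi_{i+1})=\xi_{i+1}+\dots+\xi_{2N}.
\]
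By backward induction, the right-hand side lies in $[0,8aN^2]$, the difference $\xi_i-\xi_{i+1}$ lies in $[0,a]$, and $\xi_i\in[2aN,4aN]$. For orthonormal vectors $v_1,\dots,v_{2N}$, let
\[
f(x):=\tfrac12\|x\|^2+\sum_{i=1}^{2N-1}\phi\left(\langle v_i-v_{i+1},x\rangle\right)-(\xi_1+\dots+\xi_{2N})\langle v_1,x\rangle.
\]
This function is $1$-strongly convex. On the tube $\|\Im z\|<1$, the arguments of $\phi$ lie in the strip $|\Im s|<2$, where $\phi$ is holomorphic and $|\phi''|\leq32N^2$. The matrix with rows $v_i-v_{i+1}$ has norm at most $2$. Hence $\|\nabla^2f\|\leq1+128N^2\leq\kappa$ on the tube. The recursion says exactly that $\nabla f$ vanishes at $x^\ast=\sum_i\xi_iv_i$, and $\|x^\ast\|\leq4aN\sqrt{2N}=R$.

We choose the vectors while the algorithm runs. After the $j$th query $x_j$, take $v_j$ orthogonal to $x_1,\dots,x_j$ and $v_1,\dots,v_{j-1}$. At the end, take $v_{N+1},\dots,v_{2N}$ orthogonal to all queries, to $v_1,\dots,v_N$, and to $\hat x$. This is possible because $n\geq3N+1$.

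At $x_j$, the terms of $f$ with $i\geq j$ vanish together with their derivatives up to order $d$. The $j$th answer therefore depends only on $v_1,\dots,v_j$, and it is consistent with the final $f$. Finally,
\[
\|\hat x-x^\ast\|\geq\Big(\sum_{i>N}\xi_i^2\Big)^{1/2}\geq2aN^{3/2}=\frac{R}{2\sqrt2}>\frac R3.\qedhere
\]
\end{proof}

Thus, in sufficiently high dimension, a deterministic method needs
\[
\Omega\left(\min\left\{\sqrt\kappa,\ \left(\frac{R}{\rho\log d}\right)^{2/3}\right\}\right)
\]
oracle calls to reduce a distance $R$ below $R/3$, with an absolute implied constant. We do not prove a matching upper bound for methods with memory.

\end{document}
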